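# Balanced Graph Partitioning Without Relaxing the Balance: A Threshold at 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of dividing an $n$-vertex graph into at most $k$ parts, each with at most $\nu n/k$ vertices, so as to minimize the capacity of the edges cut. When $k$ is part of the input and $\nu<2$, the known guarantees are bicriteria: they compare the output with an optimum that obeys a stricter size bound. We determine for which $\nu$ this concession is necessary.

For $\nu\ge 3/2$ we give a randomized polynomial time algorithm that respects the size bound and the number of parts, and is within $O(\log n)$ of the optimum for the same $k$ and $\nu$. The ratio is constant on graphs excluding a fixed minor. Both ratios also hold for minimizing the largest capacity leaving a part (Theorem 11). For every fixed rational $1\le\nu<3/2$, achieving any finite ratio is NP-hard.

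For $\nu=1+\varepsilon$ we approximate the capacity cut within $O(\log n)$, again without violation, in time $2^{O(k/\varepsilon)}$ times a polynomial. For fixed rational $\varepsilon<1/2$, an exponent linear in $k$ is necessary under the Exponential Time Hypothesis.

## 1 Introduction

When a computation is spread over $k$ processors, one usually fixes the tolerable overload first and then tries to minimize communication. This is the $(k,\nu)$-balanced partitioning problem: divide a graph into $k$ parts of size at most $\nu n/k$, cutting as little edge capacity as possible.

Andreev and Räcke [AR06] proved that for $\nu=1$ and unbounded $k$, no finite approximation ratio is possible in polynomial time unless P = NP. They took this as the reason to study bicriteria algorithms, which may use parts of size $(1+\varepsilon)n/k$ but are compared with the optimum for $\nu=1$.

Such a guarantee can say very little about the problem that was posed. For two disjoint cliques of slightly different sizes, every exact bisection is expensive, while a small imbalance brings the optimum to zero. Jumps of this kind can occur at any size bound. One would therefore like a *true* approximation algorithm, which obeys the same constraints as the optimum it is compared with.

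We show that polynomial time true approximation becomes possible exactly at $\nu=3/2$.

- For fixed rational $1\le\nu<3/2$ it is NP-hard to decide whether the optimum is zero (Theorem 1).
- For $\nu\ge3/2$, any bicriteria $\alpha$-approximation for weighted small-set expansion yields a randomized true $O(\alpha)$-approximation. This holds for the total capacity cut and for the min-max objective (Theorem 11). Known algorithms give $\alpha=O(\log n)$ in general, and $\alpha=O(1)$ when a fixed minor is excluded.
- For fixed rational $1<\nu<3/2$, the total capacity has a true $O(\log n)$-approximation in time $2^{O(k)}$ times a polynomial (Theorem 13). Under the Exponential Time Hypothesis (ETH), $2^{o(k)}$ is not enough for any finite ratio.

The value $3/2$ comes from packing. If the bins are on average at most two thirds full, a piece that fills at most a third of a bin can always be placed, and larger pieces only have to be paired up. The difficulty is that the algorithm must create the pieces itself. One vertex too many in a large piece can destroy the pairing, and the available cut algorithms control sizes only up to a constant factor. We show how to shrink large pieces by at least as much as the optimum does, and how to decide which pieces to shrink.

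### 1.1 Related Work

For size bound $2n/k$, Even et al. [ENRS99] obtained a bicriteria ratio of $O(\log n)$, and Krauthgamer, Naor and Schwartz [KNS09] obtained $O(\sqrt{\log n\log k})$. For size bound $(1+\varepsilon)n/k$, Feldmann and Foschini [FF15] improved the ratio $O(\log^{1.5}n/\varepsilon^2)$ of [AR06] to $O(\log n)$. Feldmann [Fel13] showed that the running time cannot be polynomial in $1/\varepsilon$ unless P = NP. His reduction lets $\varepsilon$ tend to zero with the input size.

Bansal et al. [BFK+14] treat the min-max objective with parts of size $(2+\varepsilon)n/k$. Makarychev and Makarychev [MM14] treat parts of different sizes with a constant factor violation.

True approximations were available in more restricted settings. Räcke's decomposition trees [Räc08] give $O(\log n)$ for Minimum Bisection. By standard dynamic programming they give the same ratio for any $\nu$ in time $n^{O(k)}$. They also give it in polynomial time for $\nu\ge2$, where any pieces that respect the size bound can be packed. Garg, Saran and Vazirani [GSV99] give ratio 2 for planar graphs with $k=2$ and $\nu\ge4/3$. Papp, Anegg and Yzelman [PAY23] stress the difference between true and bicriteria guarantees, and prove hardness of the former for hypergraphs. We know of no earlier polynomial time true approximation with a polylogarithmic ratio for unbounded $k$ and any $\nu<2$.

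We use several existing ideas. Lemma 3 adapts the covering and uncrossing procedure of [BFK+14]. The minimum cut step in Lemma 4 is in the spirit of Andersen and Lang [AL08]. Lemma 6 starts from the observation of [AR06] that a set without a cheap balanced cut lies almost entirely in one optimal part, and it finds balanced cuts as in [LR99]. Separating large from small pieces is standard in scheduling [HS88], and the functions $\varphi_t$ in Section 3.4 are of the kind used for bin packing lower bounds [FS01].

### 1.2 Basic Notations and Definitions

The input graph $G=(V,E)$ has $n$ vertices and positive integer edge capacities. We write $\mathrm{cut}_H(S)$ for the capacity of the edges of a graph $H$ that leave $S$, and omit $H$ when it is clear. For a partitioning $\mathcal P$ of the vertices of $H$ let

$$\mathrm{cost}(\mathcal P)=\tfrac12\sum_{X\in\mathcal P}\mathrm{cut}_H(X),\qquad \mathrm{border}(\mathcal P)=\max_{X\in\mathcal P}\mathrm{cut}_H(X).$$

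A partitioning of a subset $Y\subseteq V$ is evaluated in the induced graph $G[Y]$. Passing from $\mathcal P$ to its restriction $\mathcal P|_Y$ increases neither cost nor border.

A partitioning of $V$ is *$(k,\nu)$-balanced* if it has at most $k$ parts, each of size at most $C:=\lfloor\nu n/k\rfloor$. There is no lower bound on part sizes. We assume $kC\ge n$, so that a solution exists.

An *$\alpha$-solver*, where $\alpha\geq1$, is an algorithm for weighted small-set expansion of the following form. It receives a graph, nonnegative vertex weights $\mu$ and $\eta$, and a bound $s>0$. Call a set $A$ a *candidate* if $\eta(A)>0$ and $\mu(A)\le s$. If a candidate exists, the solver returns a set $S$ with $\eta(S)>0$, $\mu(S)\le\frac54s$ and

$$\frac{\mathrm{cut}(S)}{\eta(S)}\le\alpha\,\frac{\mathrm{cut}(A)}{\eta(A)}\quad\text{for every candidate }A .$$

Otherwise it either fails or returns some set with $\eta(S)>0$ and $\mu(S)\le\frac54s$.

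Let $\rho$ be $s$ divided by the total $\mu$-weight. For $\rho\le1/2$, Bansal et al. [BFK+14, Theorem 2.1(I) and Section 2.3] give a randomized polynomial time solver with $\alpha=O(\sqrt{\log n\log(1/\rho)})$, and one with $\alpha=O(r^2)$ for graphs without a $K_{r,r}$ minor. The condition $\rho\le 1/2$ can be met by adding an isolated vertex with $\mu$-weight $2s$ and $\eta$-weight zero. We only call the solver on induced subgraphs of $G$, with $1/\rho\le n^{O(1)}$. Hence we may always take $\alpha=O(\log n)$.

## 2 Hardness Results for True Approximation

As in [AR06], we encode numbers by connected components. We make all numbers close to $C/3$, and waste the spare room with components slightly larger than $2C/3$.

**Theorem 1** *Fix a rational $\nu$ with $1\le\nu<3/2$. Given $k$ and a disjoint union of paths, it is NP-hard to decide whether there is a $(k,\nu)$-balanced partitioning of cost zero. Under ETH this cannot be decided in time $2^{o(k)}n^{O(1)}$. The same lower bounds therefore hold for approximating the cost or the border within any finite factor.*

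*Proof.* In 3-Dimensional Matching we are given $m$ triples $(i,j,l)$ over three disjoint copies of $\{1,\dots,q\}$, and ask for a subfamily that covers each element exactly once. The problem is NP-hard [GJ79] and has no $2^{o(m)}$ time algorithm under ETH (see [IPZ01, JLL16]). We may assume that every element occurs in a triple.

We first build $6m$ vectors in $\mathbb Z^5$. An element that occurs in $d$ triples gets $d$ vectors. One of them is *marked* and has $a=1$, and the others have $a=0$. For elements of the three sides these vectors are

$$x_i^a=(1,i,0,0,a),\qquad y_j^a=(2,0,j,0,a),\qquad z_l^a=(10,0,0,l,-2a).$$

Each triple $(i,j,l)$ gets the three vectors

$$p_{ij}^0=(-3,-i,-j,0,0),\quad p_{ij}^1=(-3,-i,-j,0,-2),\quad u_{ijl}=(-7,i,j,-l,2).$$

All $6m$ vectors together sum to zero. The first coordinate shows that three vectors with sum zero have types $x,y,p$ or types $p,z,u$. The other coordinates then force the forms

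$$\{x_i^a,\ y_j^a,\ p_{ij}^a\}\qquad\text{and}\qquad\{p_{ij}^{1-a},\ z_l^a,\ u_{ijl}\}.$$

A perfect matching yields a division into such groups: use $a=1$ for its triples and $a=0$ for all others.

Conversely, given a division, choose the triples whose $u$-vector is grouped with a marked $z$-vector. These cover each $l$ once. Suppose $r$ triples begin with $(i,j)$ and $c$ of them are chosen. Groups of the second form use $r-c$ of the $r$ copies of $p^1_{ij}$, so exactly $c$ groups equal $\{x_i^1,y_j^1,p^1_{ij}\}$. Each marked vector lies in exactly one group. Hence the chosen triples also cover each $i$ and each $j$ once.

Reading the coordinates as signed digits in base $100q$ turns the vectors into integers $c_1,\dots,c_{6m}$ with the same zero-sum triples. Their total is zero, and their absolute values are at most some integer $\Gamma=m^{O(1)}$.

Let $\delta=3/\nu-2\in(0,1]$ and $k=\lceil4m/\delta\rceil$. Let $\Lambda$ be the smallest multiple of the numerator of $\nu$ with $\Lambda\ge8(\Gamma+1)/\delta$. Take a *number path* with $\Lambda+c_i$ vertices for each $i$, and $k-2m$ *blocking paths* with $2\Lambda+\Gamma+1$ vertices each. The number of vertices so far is at most

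$$2k\Lambda+2m\Lambda+k(\Gamma+1)\le(2+\delta)k\Lambda=3k\Lambda/\nu .$$

Add isolated vertices until $n=3k\Lambda/\nu$. Then $C=3\Lambda$.

In a solution of cost zero, a blocking path shares its part with no other blocking path and no number path. This leaves $2m$ parts for the $6m$ number paths. No part holds four of them, so each holds three. The corresponding $c_i$ have sum at most zero in each part, and hence exactly zero. Conversely, a division into zero-sum triples gives a solution of cost zero, with the isolated vertices filling the free room. Since $k=O(m)$ and $n=m^{O(1)}$, the theorem follows. ■

Our algorithm relies on small-set expansion. The next proposition is a partial converse: a true approximation must itself be able to find small sparse cuts.

**Proposition 2** *Fix a rational $\nu>1$ and let $k=\lceil\nu\rceil+1$. Let $H$ be a graph on $N$ vertices, and let $a,b$ be positive integers such that some set $A$ has $|A|=a$ and $\mathrm{cut}(A)\le b$. One call to a true $\gamma$-approximation for the cost of $(k,\nu)$-balanced partitioning, on $O(N)$ vertices, finds a set $U$ with $a\le|U|\le2\gamma a$ and $\mathrm{cut}_H(U)\le2\gamma b$.*

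*Proof.* Choose $n=O(N)$ so that $C=\nu n/k$ is an integer with $N\le C\le n-N$. Add to $H$ a path with $C-N+a$ vertices and edge capacities larger than $2\gamma b$. Join each vertex of $H$ to this path by an edge of capacity $b/a$, and add $n-C-a$ isolated vertices. (Scaling by $a$ makes the capacities integers.)

Putting the path and $V(H)\setminus A$ in one part and $A$ in another costs at most $2b$. The approximate solution therefore keeps the path whole. The set $U$ of vertices of $H$ outside the part of the path satisfies $|U|\ge a$ and $\mathrm{cut}_H(U)+b|U|/a\le2\gamma b$. ■

## 3 Algorithm and Analysis

In this section $\nu\ge3/2$ and an $\alpha$-solver is available. To treat both objectives together, we give the algorithm a bound $B\ge1$. Let $\mathcal O$ be a cheapest $(k,\nu)$-balanced partitioning with border at most $B$, and let $D=\mathrm{cost}(\mathcal O)$. We aim for cost $O(\alpha D)$ and border $O(\alpha B)$. Until Section 3.5 we assume that $\mathcal O$ exists, that $D\ge1$, and that all randomized calls succeed.

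### 3.1 Decomposing the graph

The first tool cuts a graph into pieces whose sizes are controlled up to a constant factor.

**Lemma 3** *There is a randomized polynomial time procedure $\mathrm{Shatter}(H,s,B)$ that either fails or returns a partitioning of $H$ with parts of size at most $\frac52s$ and border at most $10\alpha B$. If $H$ has a partitioning $\mathcal Q$ with parts of size at most $s$ and border at most $B$, then with high probability the procedure returns a partitioning of cost at most $16\alpha\,\mathrm{cost}(\mathcal Q)$.*

*Proof.* Let $R=\lceil\log_2(2n)\rceil$. We first choose sets that cover every vertex at least $R$ times. Start with weights $y(v)=1$, and write $y(H)$ for the current total weight.

In each round, for every power of two $h\in[2^{-R},2n]$, call the solver with $\eta=y$, $\mu(v)=1/s+y(v)/h$ and bound 2. Every returned set has at most $\frac52s$ vertices. Among the returned sets with $\mathrm{cut}(S)\le5\alpha B$, choose one that minimizes $\mathrm{cut}(S)/y(S)$. Fail if there is none. Halve the weights in $S$, and set the weight of a vertex to zero once it has been covered $R$ times. After at most $nR$ rounds all weights are zero.

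Suppose $\mathcal Q$ exists. By averaging, in each round it has a part $A$ with $y(A)>0$ and $\mathrm{cut}(A)/y(A)\le2\,\mathrm{cost}(\mathcal Q)/y(H)$. This part is a candidate for the value $h$ with $h/2<y(A)\le h$. The set returned for this $h$ has weight at most $\frac52h<5y(A)$, so its cut is at most $5\alpha\,\mathrm{cut}(A)\le5\alpha B$. Thus the round does not fail, and the chosen set satisfies

$$\mathrm{cut}(S)\le2\alpha\,\mathrm{cost}(\mathcal Q)\cdot y(S)/y(H).$$

A round multiplies $y(H)$ by at most $\exp(-y(S)/(2y(H)))$. The total weight starts at most at $n$ and is at least $2^{-R}$ before the last round. Hence the fractions $y(S)/y(H)$ sum to at most $1+2\ln(n2^R)\le4R$. The chosen sets $S_1,S_2,\dots$ therefore satisfy $\sum_i\mathrm{cut}(S_i)\le8R\alpha\,\mathrm{cost}(\mathcal Q)$.

Order these sets at random, and let $X_i$ consist of the vertices whose first set is $S_i$. An edge is cut only if the first set that meets it contains just one endpoint. At least $R$ sets meet it, so the expected cost is at most $\frac1R\sum_i\mathrm{cut}(S_i)\le8\alpha\,\mathrm{cost}(\mathcal Q)$. We keep the best of polynomially many orders, which with high probability costs at most twice this bound.

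Finally, while some $X_i$ has $\mathrm{cut}(X_i)>10\alpha B$, replace it by $S_i$ and remove the vertices of $S_i$ from all other parts. This preserves $X_j\subseteq S_j$ for all $j$. An edge that is cut afterwards either leaves $S_i$, or was cut before and has no endpoint in $S_i$. So the cost drops by at least $\mathrm{cut}(X_i)-\mathrm{cut}(S_i)>5\alpha B$. It was initially at most $5\alpha B\cdot nR$, so there are at most $nR$ such steps. ■

The algorithm begins with $\mathrm{Shatter}(G,C,B)$. We call the resulting parts *blocks*. Each block $W$ has $|W|\le\frac52C$ and $\mathrm{cut}_G(W)\le10\alpha B$, and the edges between blocks have capacity at most $16\alpha D$. We write $D_W=\mathrm{cost}(\mathcal O|_W)$, so that $\sum_WD_W\le D$.

### 3.2 Cutting off a prescribed number of vertices

Suppose that $a$ vertices can be cut off at cost $b$. The solver easily cuts off a constant fraction of this number. Repeating it on the remainder reaches $a$, but may pay $\alpha b$ in each of $\log a$ rounds.

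We avoid this loss as follows. If a round stops short of $a$ vertices, its result must be close to the unknown set. A minimum cut computation then gives a set that is still close and costs only $2b$. We restart from that set, so the costs of the rounds do not add up.

**Lemma 4** *For an integer $a\ge1$ and $b>0$, there is a polynomial time procedure $\mathrm{Peel}(H,a,b)$ that either fails or returns a set $U$ with*

$$a\le|U|\le3a\qquad\text{and}\qquad\mathrm{cut}(U)\le29\alpha b .$$

*It does not fail if $H$ has a set $A$ with $|A|=a$ and $\mathrm{cut}(A)\le b$.*

*Proof.* Suppose that $A$ exists. Each phase starts with a set $S$ and a number $e\le a$ such that

$$|S|<a,\qquad\mathrm{cut}(S)\le2b,\qquad|A\setminus S|\le e. \tag{1}$$

Initially $S=\emptyset$ and $e=a$. A phase has two steps.

*Growing.* Set $U=S$. While $|U|<a$, call the solver with bound $e$, where $\mu=\eta$ is 0 on $U$ and 1 elsewhere. The set $A$ is a candidate, because $1\le|A\setminus U|\le e$. If the returned set $T$ satisfies

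$$\mathrm{cut}(T)\le\frac{12\alpha b}{e}\,|T\setminus U|,$$

add it to $U$. Otherwise stop growing.

Suppose $U$ reaches size $a$. Before the last addition it had gained fewer than $a-|S|\le|A\setminus S|\le e$ vertices, and the last addition brings at most $\frac54e$. So $|U|\le3a$ and

$$\mathrm{cut}(U)\le2b+\frac{12\alpha b}{e}\cdot\frac94e\le29\alpha b .$$

In this case we return $U$.

Otherwise a set was rejected. The guarantee of the solver gives $12\alpha b/e<\alpha b/|A\setminus U|$, that is, $|A\setminus U|<e/12$. Since $|U|<|A|$, we also have $|U\setminus A|<|A\setminus U|$. Therefore $|U\triangle A|<e/6$.

*Cleaning.* Compute a set $S'$ that minimizes

$$\mathrm{cut}(S')+\frac{6b}{e}\,|S'\triangle U| .$$

This is a minimum cut problem: join a source to each vertex of $U$ and a sink to every other vertex, by edges of capacity $6b/e$. The set $A$ has value at most $2b$. Hence $\mathrm{cut}(S')\le2b$ and $|S'\triangle U|\le e/3$, which gives $|S'\triangle A|\le e/2$.

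If $|S'|\ge a$ we return $S'$, whose size is at most $a+e/2$. Otherwise (1) holds for $S'$ and $e/2$, and the next phase begins.

Condition (1) implies $e\ge1$, so a set is returned within $\log_2a+1$ phases. To cover inputs where $A$ does not exist, the procedure fails if the solver fails, if $e$ drops below 1, or if its result violates the stated bounds. ■

### 3.3 Partitionings that fit into the optimum

**Definition 5** *Given a threshold $\tau>0$, a set is* large *if it has more than $\tau$ vertices, and* small *otherwise. Let $\mathcal P$ and $\mathcal Q$ be partitionings of the same set. We say that $\mathcal P$* fits into *$\mathcal Q$, written $\mathcal P\preceq\mathcal Q$, if the large parts of $\mathcal P$ can be assigned to parts of $\mathcal Q$ so that each $A\in\mathcal Q$ receives total size at most $|A|$. We say that $\mathcal Q$* crumbles *a set $X$ if $|A\cap X|\le\tau/3$ for all $A\in\mathcal Q$.*

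Fitting compares sizes only, and involves no rounding. It is transitive, and every refinement of $\mathcal Q$ fits into $\mathcal Q$. For the rest of Section 3 we set $\tau=C/3$.

**Lemma 6** *Let $H$ have $N>\tau$ vertices and let $b>0$. There is a polynomial time procedure $\mathrm{Trim}(H,b)$ that returns a partitioning of cost at most $61\alpha bN/\tau$, together with pairwise disjoint sets $\hat X\supseteq X$, one for each large part $X$. For every partitioning $\mathcal Q$ of $H$ with border at most $b$ and every large part $X$, either $\mathcal Q$ crumbles $X$, or some $A\in\mathcal Q$ has $|A\cap\hat X|\ge|X|$.*

*Proof.* Start with a single part. For a large part $Y$ and an integer $a$ with $\tau/3<a\le|Y|/2$, make the following attempt in $H[Y]$. Set $U=\emptyset$. While $|U|<a/2$, call the solver with bound $a$ and with $\mu=\eta$ the indicator of $Y\setminus U$, and add the result to $U$. At the end $a/2\le|U|<\frac74a\le\frac78|Y|$. If $\mathrm{cut}_{H[Y]}(U)\le4\alpha b$, split $Y$ into $U$ and $Y\setminus U$.

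Repeat this until all attempts on all large parts fail. Every part created has more than $\tau/8$ vertices, so there are fewer than $8N/\tau$ splits.

Suppose $H[Y]$ has a set of size $a$ with cut at most $b$. During the attempt for $a$, more than $a/2$ of its vertices lie outside $U$ at every call. So the added sets cost at most $2\alpha b/a$ per new vertex, and the attempt succeeds. Consequently, when the splitting ends,

$$\text{no large part }Y\text{ has a cut of capacity at most }b\text{ with more than }\tau/3\text{ vertices on each side.} \tag{2}$$

Now, for each large part $Y$, run $\mathrm{Peel}(H[Y],a,b)$ for all integers $1\le a\le\tau/3$. Let $U$ be the largest set returned, or $\emptyset$ if there is none. The set $U$ is small. Split $Y$ into $U$ and $X=Y\setminus U$, and put $\hat X=Y$. The total cost is at most $(8\cdot4+29)\alpha bN/\tau$.

If $\mathcal Q$ does not crumble $X$, some $A\in\mathcal Q$ has $|A\cap Y|>\tau/3$. The cut between $A\cap Y$ and $Y\setminus A$ has capacity at most $b$, so (2) gives $a:=|Y\setminus A|\le\tau/3$. Then $|U|\ge a$, by Lemma 4 if $a\geq 1$ and trivially otherwise. Hence $|X|\le|A\cap Y|$. ■

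We do not know how much $\mathcal O$ spends inside a block, so we prepare one partitioning for each possible budget. Let $b_j=2^j/n$ for $j=0,\dots,\ell$, where $b_\ell$ is the first of these numbers that reaches the total capacity of $G$.

For a block $W$, start from $\{W\}$ and run stages $j=0,\dots,\ell$. Stage $j$ has two steps.

1. If $b_j<2B$, replace every large part $Y$ by the parts of $\mathrm{Trim}(G[Y],b_j)$.
2. For every large part $X$ now present, run $\mathrm{Shatter}(G[X],\tau/3,B)$. If it returns a partitioning of cost at most $16\alpha b_j$, replace $X$ by its parts. All of these are small.

Let $\mathcal P_{W,j}$ be the partitioning of $W$ after stage $j$. Each stage refines the previous partitioning. Since $|W|\le7.5\tau$, there are never more than seven large parts.

**Lemma 7** *The partitioning $\mathcal P_{W,j}$ has cost $O(\alpha b_j)$, and each of its parts $X$ has $\mathrm{cut}_G(X)=O(\alpha B)$. If $b_j\ge D_W$, then $\mathcal P_{W,j}\preceq\mathcal O|_W$.*

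*Proof.* Stage $i$ cuts capacity $O(\alpha b_i)$. The budgets grow geometrically, which gives the cost bound.

An edge leaving $X$ either leaves $W$, or was cut by Trim, or was cut in step 2. The first kind has capacity at most $10\alpha B$. The second has capacity $O(\alpha B)$, because Trim is only used with budgets below $2B$. Step 2 creates small parts, which are never divided again. So at most one call of Shatter contributes to the third kind, with capacity at most $10\alpha B$.

Now let $b_j\ge D_W$. Let $i\le j$ be the last stage up to $j$ with $b_i<2B$. It exists because $b_0\le B$. If $i=j$ then $b_i\ge D_W$, and if $i<j$ then $b_i\ge B$. In both cases $\mathcal O|_Y$ has border at most $b_i$ for all $Y\subseteq W$.

No large part is created after step 1 of stage $i$. Thus each large $X\in\mathcal P_{W,j}$ was returned by Trim in that step, and the corresponding sets $\hat X\subseteq W$ are disjoint.

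If $\mathcal O$ crumbled $X$, then $\mathcal O|_X$ would have parts of size at most $\tau/3$, border at most $B$ and cost at most $b_j$. By Lemma 3, step 2 of stage $j$ would have removed $X$. So Lemma 6 gives a part $A\in\mathcal O$ with $|A\cap\hat X|\ge|X|$, and we assign $X$ to $A\cap W$. Since the sets $\hat X$ are disjoint, $A\cap W$ receives total size at most $|A\cap W|$. ■

### 3.4 The algorithm

It remains to select one partitioning for each block so that all parts can be packed into $k$ bins of size $C$. We express this condition by linear inequalities.

Let $I$ be the set of integers $t$ with $C/3<t\le(C+1)/2$. Its smallest element is $\lfloor C/3\rfloor+1$. For $t\in I$ define

$$\varphi_t(x)=[x\ge t]+[x\ge C+1-t],\qquad f_t(\mathcal P)=\sum_{X\in\mathcal P}\varphi_t(|X|),$$

where $[\cdot]$ is 1 if the condition holds and 0 otherwise. Small parts contribute nothing. We call a partitioning $\mathcal P$ of $V$ *packable* if its parts have size at most $C$ and $f_t(\mathcal P)\le2k$ for all $t\in I$.

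**Lemma 8** *Let $\mathcal P\preceq\mathcal Q$, where the parts of $\mathcal Q$ have size at most $C$. Then so do the parts of $\mathcal P$, and $f_t(\mathcal P)\le f_t(\mathcal Q)$ for all $t\in I$. In particular, every partitioning that fits into $\mathcal O$ is packable.*

*Proof.* The size bound is immediate. A part of $\mathcal Q$ of size $z\le C$ receives at most two large parts. If at most one of them has size at least $t$, their contribution is at most $\varphi_t(z)$, because $\varphi_t$ is monotone and vanishes below $t$. If both have size at least $t$, each has size at most $C-t$ and contributes 1. In that case $z\ge2t\ge C+1-t$, so $\varphi_t(z)=2$. The last claim follows from $f_t(\mathcal O)\le2k$. ■

The next lemma is the only place where we use $\nu\ge3/2$.

**Lemma 9** *The parts of a packable partitioning $\mathcal P$ can be merged in polynomial time into a $(k,\nu)$-balanced partitioning with cost at most $\mathrm{cost}(\mathcal P)$ and border at most $5\,\mathrm{border}(\mathcal P)+10\,\mathrm{cost}(\mathcal P)/k$.*

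*Proof.* The inequality for the smallest $t\in I$ shows that there are at most $2k$ large parts. Let $x_1\ge\dots\ge x_{2k}$ be their sizes, padded with zeros. For $i=1,\dots,k$, put parts $i$ and $j=2k+1-i$ into bin $i$.

Suppose $x_i+x_j>C$. Then $x_j>0$, so $t=\min\{x_j,\lfloor(C+1)/2\rfloor\}$ lies in $I$. We have $x_i\ge C+1-x_j$ and $x_i\ge\lceil(C+1)/2\rceil$, hence $x_i\ge C+1-t$. This gives $f_t(\mathcal P)\ge j+i=2k+1$, a contradiction. So no bin is overfull.

Let $L=\nu n/k$, so that $n\le\frac23kL$. Loads are integers, so it suffices to keep them at most $L$. Place the parts with size in $(C/6,C/3]$ one at a time into a least loaded bin. Such a bin has load at most $\frac23L$, so the part fits. At this point each bin holds at most five parts.

Finally place the parts of size at most $C/6$. At any time at least $k/5$ bins have load at most $\frac56L$, and each of them has room for the next part. Among these bins choose one that minimizes the sum of $\mathrm{cut}(X)$ over the parts it holds. Before the insertion this sum is at most $2\,\mathrm{cost}(\mathcal P)/(k/5)$, which gives the bound on the border. Merging does not increase the cost. ■

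**Lemma 10** *In polynomial time one can find indices $j(W)$ such that $\bigcup_W\mathcal P_{W,j(W)}$ is packable and $\sum_Wb_{j(W)}=O(D)$.*

*Proof.* Let $j_0(W)$ be the first index for which all parts of $\mathcal P_{W,j}$ have size at most $C$. For the analysis, let $j^*(W)$ be the first index with $b_j\ge D_W$. By Lemma 7, the union of the partitionings $\mathcal P_{W,j^*(W)}$ fits into $\mathcal O$. By Lemma 8 it is packable, so $j_0(W)\le j^*(W)$. Moreover,

$$\sum_Wb_{j^*(W)}\le\sum_W(2D_W+1/n)\le3D. \tag{3}$$

For $j>j_0(W)$ define the *gain*

$$g_{W,j}(t)=f_t(\mathcal P_{W,j-1})-f_t(\mathcal P_{W,j}),\qquad t\in I .$$

By Lemma 8 it is a nonnegative integer. As a function of $t$, it is a signed sum of at most 28 monotone 0/1 functions, two for each large part of the two partitionings. Extend each signed term by zero to the left of $I$. Then each term has at most one upward step, of height one. So the upward steps of $g_{W,j}$ have total height at most 28.

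Split the level sets $\{t:g_{W,j}(t)\ge h\}$, for $h=1,2,\dots$, into maximal intervals. Each interval begins at its own unit of upward step. Hence $g_{W,j}$ is the sum of the indicator functions of at most 28 intervals. We give each of them the price $b_j$, and treat equal intervals of different origin as distinct.

Now find a cheapest collection of intervals that covers every $t\in I$ at least

$$d_t=\sum_Wf_t(\mathcal P_{W,j_0(W)})-2k$$

times. In the constraint matrix of this 0/1 program, the ones in each column are consecutive. The matrix is therefore totally unimodular, and linear programming finds an integral optimum.

The intervals with $j_0(W)<j\le j^*(W)$ form a feasible solution, because their gains telescope and the indices $j^*(W)$ give a packable partitioning. By (3), the optimum is at most $28\cdot2\cdot3D=168D$.

Let $j(W)$ be the largest index of a selected interval of block $W$, or $j_0(W)$ if there is none. Then $\sum_Wb_{j(W)}\le168D+3D$. Since all gains are nonnegative, for every $t\in I$ we have

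$$\sum_Wf_t(\mathcal P_{W,j(W)})=(d_t+2k)-\sum_W\ \sum_{j_0(W)<j\le j(W)}g_{W,j}(t)\le2k .$$

All parts have size at most $C$, because $j(W)\ge j_0(W)$. ■

The algorithm computes the blocks and their partitionings, selects indices by Lemma 10, and merges the parts by Lemma 9. Before merging, Lemma 7 bounds the cost by $16\alpha D+O(\alpha)\sum_Wb_{j(W)}=O(\alpha D)$ and the border by $O(\alpha B)$. Since $D\le kB/2$, the merged partitioning also has cost $O(\alpha D)$ and border $O(\alpha B)$.

### 3.5 Running Time

There are at most $n$ blocks, and the number of stages is polynomial in the input length. Every stage makes polynomially many calls to the solver and to a minimum cut algorithm. We may assume $C<n$, as otherwise a single part suffices. The linear program then has polynomial size. Repeating the randomized calls and keeping the best answers makes all of them succeed with high probability.

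It remains to remove the assumptions on $D$ and $B$. We first test whether the partitioning of $G$ into connected components is packable. If so, Lemma 9 gives a solution of cost zero. If not, Lemma 8 shows that no solution of cost zero exists, so every solution has cost and border at least 1.

To minimize the cost we let $B$ be the total capacity. To minimize the border we try all powers of two from 1 up to twice the total capacity, discard the runs that fail, and keep the best result. We have proved the following.

**Theorem 11** *Let $k$ and $\nu\ge3/2$ be part of the input, and suppose that a polynomial time $\alpha$-solver is available for the induced subgraphs of $G$. There is a randomized polynomial time algorithm that, with high probability, finds a $(k,\nu)$-balanced partitioning whose cost is at most $O(\alpha)$ times the minimum cost of a $(k,\nu)$-balanced partitioning. The same holds with border in place of cost. In particular, both objectives have true approximation ratio $O(\log n)$ on all graphs, and $O(r^2)$ on graphs without a $K_{r,r}$ minor.*

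## 4 An Algorithm Below the Threshold

For $\nu<3/2$, Theorem 1 forces an exponential dependence on $k$ under ETH. We match it for every fixed $\nu>1$, and allow parts of different sizes. Let $0<\varepsilon\le1$, and let $L_1,\dots,L_k$ be nonnegative rational size bounds with $\sum_iL_i\ge(1+\varepsilon)n$. In this section Definition 5 is used with $\tau=\varepsilon n/k$.

Let $T$ be a tree with leaf set $V$ and edge capacities $c$. For an edge set $F$, let $\mathcal P(F)$ be the partitioning of $V$ given by the components of $T-F$.

**Lemma 12** *Given $T$ and $\beta\ge0$, one can list $2^{O(n/\tau)}$ edge sets of capacity at most $3\beta$, in polynomial time per set, with the following property. For every $F$ with $c(F)\le\beta$, some listed set $F'$ satisfies $\mathcal P(F')\preceq\mathcal P(F)$.*

*Proof.* Root $T$. Repeatedly mark a lowest node whose remaining subtree contains more than $\tau$ vertices of $V$, and discard that subtree. Let $Z$ consist of the marked nodes, their lowest common ancestors and the root. Then $z:=|Z|=O(n/\tau)$, and each component of $T-Z$ contains at most $\tau$ vertices of $V$.

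Call the path from a node of $Z$ to its nearest proper ancestor in $Z$ a *link*. The links are edge-disjoint, and the path between any two nodes of $Z$ is a union of links.

Guess which links contain an edge of $F$, and let $F_0$ consist of a cheapest edge from each of them. Then $c(F_0)\le\beta$, and $F_0$ separates the same pairs of $Z$ as $F$.

For each component $K$ of $T-F_0$ that meets $Z$, guess the capacity of $F$ inside $K$, rounded up to a multiple $\beta_K$ of $\beta/z$. These numbers sum to at most $2\beta$. In total there are at most $2^z\binom{3z}{z}$ guesses.

In each such $K$, consider the subtrees that contain $Z\cap K$ and are joined to the rest of $K$ by capacity at most $\beta_K$. Find one, $K'$, with the fewest vertices of $V$. To do so, contract the smallest subtree containing $Z\cap K$ into a root, and compute bottom-up the cheapest way of retaining each possible number of vertices. Let $F'$ consist of $F_0$ and the edges leaving the subtrees $K'$. Its capacity is at most $3\beta$.

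For the correct guess, the component of $K-F$ containing $Z\cap K$ is among the subtrees considered. So $K'$ has no more vertices of $V$ than the component of $T-F$ containing $Z\cap K$. Different $K$ correspond to different components of $T-F$. All other components of $T-F'$ avoid $Z$ and give small parts. Hence $\mathcal P(F')\preceq\mathcal P(F)$. ■

We pass to general graphs by Räcke's theorem [Räc08], as in [FF15]. Let $\mathrm{sep}_T(S)$ be the minimum capacity of an edge set that separates $S$ from $V\setminus S$ in $T$. The theorem provides, in polynomial time, trees $T_i$ with leaf set $V$ and integer capacities, and a probability distribution $(\lambda_i)$, such that for all $S\subseteq V$

$$\mathrm{cut}_G(S)\le\mathrm{sep}_{T_i}(S)\ \text{ for all }i,\qquad\sum_i\lambda_i\,\mathrm{sep}_{T_i}(S)\le O(\log n)\,\mathrm{cut}_G(S). \tag{4}$$

**Theorem 13** *Let $0<\varepsilon\le1$ and $\sum_iL_i\ge(1+\varepsilon)n$, and suppose that $V$ can be partitioned into sets with $|V_i|\le L_i$. In time $2^{O(k/\varepsilon)}$ times a polynomial one can find such a partitioning whose cost is within $O(\log n)$ of the minimum. The constant in the ratio does not depend on $k$ or $\varepsilon$.*

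*Proof.* In each tree, take the union of minimum separating edge sets for the parts of an optimal solution $\mathrm{OPT}$. By (4), in some tree this union $F$ has capacity $O(\log n)\,\mathrm{cost}(\mathrm{OPT})$. The partitioning $\mathcal P(F)$ refines $\mathrm{OPT}$. The first inequality in (4) also gives $\mathrm{cost}(\mathcal P(F'))\le c(F')$ for every edge set $F'$, since each edge of $F'$ touches two components.

Apply Lemma 12 to every tree, with $\beta=0$ and with every power of two from 1 up to twice the capacity of the tree. Some listed partitioning fits into $\mathrm{OPT}$ and has cost $O(\log n)\,\mathrm{cost}(\mathrm{OPT})$.

Every listed partitioning has fewer than $k/\varepsilon$ large parts. Dynamic programming over subsets decides in $O(k\cdot3^{k/\varepsilon})$ steps whether they can be packed into bins of sizes $L_1,\dots,L_k$. Take the cheapest partitioning for which they can. Its small parts can be added one at a time: the total free room is always at least $\varepsilon n$, so some bin has free room at least $\tau$. ■

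## 5 Conclusions

For fixed rational $1\le\nu<3/2$ and unbounded $k$, a polynomial time algorithm with a finite ratio must relax the constraints, unless P = NP. From $\nu=3/2$ on, a randomized algorithm needs no relaxation and loses only a constant factor over the ratio for bicriteria weighted small-set expansion. Any better solver for that problem therefore improves Theorem 11.

Two questions remain. Theorem 13 relies on decomposition trees, and it would be interesting to replace its ratio by $O(\alpha)$, independently of $\varepsilon$. Also, at $\nu=3/2-\delta$ the reduction in Theorem 1 uses only $O(\delta k)$ parts for the hard packing instance. We do not know whether a true approximation is possible there in time $2^{O(\delta k)}$ times a polynomial.
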